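# Almost Global Stability of Loaded Grid-Connected Converter Networks With Classical Droop Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the transient stability of networks of converters with classical p/f and q/v droop control, including the voltage dynamics. The network is static and shunt-free, has a uniform R/X ratio, and gives each converter a passive path to a stiff grid. Inner loops are ideal and currents are not limited. We prove almost global stability for arbitrary active power setpoints whenever the product of two indices, the *grid strength* and the *grid share*, exceeds an explicit constant. The constant is conservative, but it does not depend on the number of converters or on the topology. We also prove that the product form is necessary up to a constant factor: a small product admits persistent pole slipping at any grid strength and at arbitrarily light load. For complex droop control, strength alone is known to suffice. Finally, we give a size-independent sufficient condition for virtual synchronous machines with arbitrary inertia, and a sharp load limit for a single droop converter that is uniform in the voltage time constant.

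**Index Terms**—Almost global stability, complex droop control, droop control, grid-forming control, grid strength, virtual synchronous machine.

## I. Introduction

Grid-forming converters must resynchronize after faults that leave their angles and voltages far from the operating point. A global stability guarantee is therefore valuable, since it applies whatever the location and duration of the fault. Such guarantees exist for complex droop control, also called dispatchable virtual oscillator control, in single-converter [1], islanded [2], and multi-converter grid-connected systems [3].

Less is known for classical droop control and virtual synchronous machines (VSMs), although they are the standard grid-forming controls; see Table I. With fixed voltages, there are local results [4], almost global results for radial networks [5] and for unloaded networks under a spectral condition [6], and estimates of regions of attraction [7]. With voltage dynamics, boundedness and local stability have been established [8], [9].

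**Table I. Past studies and the present result**

| Ref. | Control | Setting | Result |
|---|---|---|---|
| [4] | Droop | Fixed voltages | Local |
| [5] | Droop | Fixed voltages, radial | Almost global |
| [6] | Kuramoto model | Fixed voltages, no load | Almost global |
| [7] | Current-limited VSM | Fixed internal voltages | Regional |
| [8], [9] | Droop | Voltage dynamics, meshed | Local |
| [1]–[3] | Complex droop | Voltage dynamics | (Almost) global |
| This paper | Droop, VSM | Voltage dynamics, meshed, loaded, strong grid | Almost global |

He et al. [1] point out that global stability is open in general for classical droop control, and they attribute the advantage of complex droop control to its normalization by the voltage. There are two obstacles in the classical case. Meshed networks with fixed voltages can have stable twisted states [10], and scaling up all admittances does not remove them. Moreover, under load the energy function is multivalued, so each pole slip can feed the next.

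Our objectives are to overcome these obstacles and to quantify the benefit of the normalization. For the model of Section III, the contributions are as follows:

- We prove almost global stability of loaded droop networks under an explicit condition that is independent of size and topology (Theorem 5).
- We extend the guarantee to VSMs with arbitrary inertia (Theorem 6).
- We prove that the network dependence of the droop condition is optimal up to a constant factor (Theorem 7), and we find the sharp load limit, uniform in the voltage time constant, for one converter (Proposition 8).

The stability proofs use the Bakaev–Guzh idea of concentrating the work done during a slip in a chosen range of angles [11], and a truncation argument of the kind used for elliptic equations. The new step is Lemma 3. It bounds the total rating of the converters that see a misaligned network voltage in terms of the control errors, regardless of network size.

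Sections II and III give the controls and the model. Sections IV and V present the results, and Section VI concludes. Formal statements and proofs are in the appendices.

## II. Preliminaries

### A. Classical and Complex Droop Control

Let $z_k=v_ke^{j\theta_k}$, with $v_k>0$, be the voltage of converter $k\in\{1,\dots,N\}$ in the grid reference frame. As in [1], powers are rotated to match the network impedance angle. Classical droop control is
$$\dot\theta_k=\eta_k(p_k^\star-p_k),\qquad \dot v_k=\eta_k\big(q_k^\star-q_k+\alpha_k(v_k^\star-v_k)\big).\tag{1}$$
A constant grid frequency offset is absorbed in $p_k^\star$. Complex droop control regulates $\dot v_k/v_k$ instead of $\dot v_k$, divides the measured powers by $v_k^2$ and the setpoints by $v_k^{\star2}$, and uses the voltage error $1-v_k^2/v_k^{\star2}$.

### B. Normalization and Inertia

Fix a reference gain $\eta$ and call $m_k:=\eta/\eta_k$ the *rating* of converter $k$. We measure its powers in units of $m_k$, all voltages in units of the grid voltage $v_{\rm g}>0$, and time in units of $1/\eta$. With $\omega_k:=\dot\theta_k$, we study
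$$M_k\dot\omega_k+\omega_k=\tilde p_k:=p_k^\star-p_k,\qquad \tau_k\dot v_k=\tilde q_k:=a_k-\alpha_kv_k-q_k.\tag{2}$$
We assume $a_k:=q_k^\star+\alpha_kv_k^\star>0$, $\alpha_k\ge0$, $\tau_k>0$, and $M_k\ge0$. The control (1) is the case $M_k=0$, $\tau_k=v_{\rm g}$. Positive $M_k$ gives a VSM or droop control with power filters.

## III. Modeling and Stability Problem Statement

### A. Network Model

The network is static and has no shunts, and all its branches have the same impedance angle. Inner loops are ideal and currents are not limited. After Kron reduction [12], the rotated currents and powers are
$$I_k=b_k(z_k-1)+\sum_{l\ne k}b_{kl}(z_k-z_l),\qquad q_k+jp_k=\bar z_kI_k,\tag{3}$$
where $m_kb_{kl}=m_lb_{lk}\ge0$. We assume $b_k>0$. This holds whenever each converter is attached through its own impedance to a connected passive network containing the grid bus.

Let $B_k:=b_k+\sum_lb_{kl}$ be the self-admittance, and define
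$$b:=\min_kb_k,\qquad \gamma:=\min_k b_k/B_k,\qquad \Gamma:=\gamma b.$$
The *grid strength* $b$ is a short-circuit ratio and includes the factor $v_{\rm g}^2$. The *grid share* $\gamma\in(0,1]$ is the smallest fraction of a self-admittance that is due to the grid.

The controller data enter through
$$a:=\min_ka_k,\qquad P:=\max_k|p_k^\star|,\qquad S:=\max_k\max_{0\le v\le2}|a_k-\alpha_kv+jp_k^\star|,$$
together with $M:=\max_kM_k$, $\underline\tau:=\min_k\tau_k$, and $\bar\tau:=\max\{1,\tau_1,\dots,\tau_N\}$. Note that $a_k,\alpha_k,P\le S$.

### B. Energy Balance

Write $\langle x\rangle:=\sum_km_kx_k$ and
$$U:=\tfrac14\sum_{k,l}m_kb_{kl}|z_k-z_l|^2+\sum_km_k\big(\tfrac12b_k|z_k-1|^2+\alpha_kv_k-a_k\ln v_k\big).$$
The potential $\Phi:=U-\langle p^\star\theta\rangle$ satisfies $\partial_{\theta_k}\Phi=-m_k\tilde p_k$ and $\partial_{v_k}\Phi=-m_k\tilde q_k/v_k$. Its critical points are the equilibria. Along (2),
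$$\frac{d}{dt}\Big(\Phi+\tfrac12\sum_km_kM_k\omega_k^2\Big)=-\mathcal D,\qquad \mathcal D:=\Big\langle\omega^2+\frac{\tilde q^2}{\tau v}\Big\rangle.\tag{4}$$
This does not imply convergence, because $\Phi$ is unbounded below when $P>0$.

### C. Stability Problem Statement

An equilibrium is *almost globally stable* if it is asymptotically stable and attracts all initial states outside a set of measure zero, with angles taken modulo $2\pi$. We ask:

1. When is the operating point of a loaded droop network almost globally stable?
2. Which network information must such a condition contain?
3. Does a guarantee survive the addition of inertia?

## IV. Stability of Classical Droop Networks

In this section, $M=0$.

### A. Existence of the Operating Point

If $b>4S$, there is exactly one equilibrium with $|z_k-1|\le1/2$ for all $k$, and it is asymptotically stable (Proposition 1). We call it the *operating point*. This local result does not involve $\gamma$.

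### B. Transient Stability

By Theorem 5, every trajectory converges to an equilibrium, and the operating point is almost globally stable, if
$$\gamma b\ \ge\ \max\Big\{\frac{16S^2}{a},\ \ 136\sqrt{\bar\tau}\,P+\frac{24\,\bar\tau P^3}{a^2}\Big\}.\tag{5}$$
For the control (1) with $v_{\rm g}\le1$, we have $\bar\tau=1$.

*Remark 1 (Interpretation of the condition):* The right-hand side contains only per-unit controller data. Scaling all admittances increases $b$ and leaves $\gamma$ unchanged. Hence every network of Section III, at any load, becomes almost globally stable after a finite uniform reinforcement. The voltage dynamics make this possible. A converter that opposes a strong grid loses its voltage, and with it the ability to hold its neighbors out of phase.

### C. Transient Instability as Pole Slipping

Complex droop control is globally stable on the network (3) if
$$b>\max_k\big(q_k^\star/v_k^{\star2}+\alpha_k\big),$$
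with its gains expressed in the same units as $b$. This is the passivity argument of [3] with weights $m_k$, and it holds for every $\gamma$.

Classical droop control has no such guarantee. Fix common per-unit gains and two different active power setpoints, which may be arbitrarily small. Theorem 7 gives $c>0$ such that, for all $b\ge1$ and $\gamma>0$ with
$$\gamma b\le c,\tag{6}$$
some network of 13 converters with these indices has an open set of trajectories that slip forever at collapsed voltage.

*Remark 2 (A square-root law):* Suppose that all $b_k$ equal $b$, and let $B:=\max_kB_k$. Then $\Gamma=b^2/B$. By (5) and (6), the strength that classical droop control needs in the worst case is of exact order $\sqrt B$ as $B\to\infty$. Complex droop control needs a strength of order one. Its normalization thus removes the dependence on how tightly the converters are coupled to each other.

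### D. The Single-Converter Case

For $N=1$, let $v_0>0$ solve $a-\alpha v_0=bv_0^2$. This is the steady-state voltage when the grid bus is short-circuited. By Proposition 8, the converter is almost globally stable for every $\tau>0$ if
$$|p^\star|<b\,v_0.\tag{7}$$
If $|p^\star|>bv_0$, this fails for large $\tau$.

As an example, take the data of Case Study I in [1]. The line admittance has magnitude $4.64$, the rotated setpoints are $p^\star=0.390$ and $q^\star=0.371$, and $\alpha=v^\star=1$. In the original units, (7) reads $0.390<2.07\,v_{\rm g}$. Classical droop control is therefore almost globally stable for every sustained dip with $v_{\rm g}\ge0.19$ pu.

## V. Stability of Networks With Inertia

Theorem 6 gives almost global stability for any mixture of droop converters and VSMs if
$$\gamma b\ \ge\ C_0\big(1+M/\sqrt\gamma\big),\tag{8}$$
where $C_0$ depends only on $a$, $S$, $\underline\tau$, and $\bar\tau$.

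The grid share can be secured by design. Let $Z$ be the impedance matrix of the passive network at the connection buses, with the grid bus grounded and the common angle removed. Set $x_{\rm g}:=\max_k\sum_lZ_{kl}m_l$. If each converter has a per-unit series impedance $2x_{\rm g}$, then $\gamma\ge1/2$ and $\Gamma\ge1/(8x_{\rm g})$ (Corollary 6.1). A sufficiently large multi-infeed short-circuit ratio $1/x_{\rm g}$ then suffices on every topology.

*Remark 3 (Conservatism):* At rated load, (5) asks for a strength far above that of practical connections. The networks behind (6) are also extreme, with widely different ratings and admittances. These results determine the form of the network condition but not its best constant. We do not claim that the inertia term in (8) is optimal.

## VI. Conclusion

On static, shunt-free networks with uniform R/X ratio and a sufficiently strong grid connection, classical droop control and VSMs are almost globally stable under load. The conditions do not depend on the number of converters. For droop control, the relevant index is the product of grid strength and grid share, whereas complex droop control needs strength alone. Practical network constants, nonuniform R/X ratios, electromagnetic dynamics, and current limits remain open.

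## Appendix A. Stability Results of Droop Networks

The results preceding Theorem 5 hold for all $M_k\ge0$.

### A. Boundedness, Equilibria, and Convergence

**Proposition 1.** Along every trajectory, $v_k$, $1/v_k$, and $\omega_k$ are bounded. If $b>4S$, then eventually $v_k\le2$ for all $k$. In that case, the set $\mathcal P:=\{z:|z_k-1|\le1/2\ \forall k\}$ contains exactly one equilibrium, and it is asymptotically stable.

*Proof.* A converter with the largest voltage has $q_k\ge b_kv_k(v_k-1)$. Thus $\max_kv_k$ decreases when it is large. If $b>4S$, it decreases at a rate bounded away from zero while it is at least $2$. With bounded voltages, $q_k=O(v_k)$, so $\dot v_k>0$ near $v_k=0$. Since $\tilde p_k$ is bounded, so is $\omega_k$.

Evaluating (3) at an index that maximizes $|z_k-1|$ gives
$$\max_k|z_k-1|\le\max_k|I_k|/b_k.\tag{9}$$
In particular, the currents determine the voltages. Map $z\in\mathcal P$ to the voltages produced by the currents $(a_k-\alpha_kv_k+jp_k^\star)/\bar z_k$. These currents have modulus at most $2S$, so (9) shows that the image lies in the interior of $\mathcal P$. Brouwer's theorem gives an equilibrium.

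On $\mathcal P$, use rectangular coordinates and principal angles. The term $\alpha_k|z_k|$ is convex. The term $\operatorname{Re}\{(a_k-jp_k^\star)\log z_k\}$ has a Hessian of norm at most $S/v_k^2\le4S$. Hence the second derivative of $\Phi$ in a direction $\xi$ is at least $(b-4S)\langle|\xi|^2\rangle$. The equilibrium is therefore unique in $\mathcal P$ and is a nondegenerate minimum. Its asymptotic stability follows from (4) and LaSalle's principle. ∎

**Lemma 2.** Every trajectory with bounded angles converges to an equilibrium. The initial states that converge to equilibria where $\nabla^2\Phi$ has a negative eigenvalue form a set of measure zero.

*Proof.* We use the following form of Łojasiewicz's theorem [13]. Let $F$ be analytic and let $x(t)$ be bounded. If $\dot F\le-c\|\nabla F\|\|\dot x\|$ for some $c>0$, and $\dot F=0$ only when $\dot x=0$, then $x(t)$ converges.

Use $\ln v_k$ as the voltage coordinate, and take
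$$F:=\Phi+\sum_km_kM_k\big(\tfrac12\omega_k^2-\varsigma\,\omega_k\tilde p_k\big).$$
Then
$$\dot F=-\mathcal D-\varsigma\sum_km_k\big[(\tilde p_k-\omega_k)\tilde p_k+M_k\omega_k\dot{\tilde p}_k\big].$$
Along the trajectory, $\dot{\tilde p}=O(\|\omega\|+\|\tilde q\|)$. For small $\varsigma>0$, it follows that $\dot F\le-c\|(\omega,\tilde p,\tilde q)\|^2$. Both $\|\nabla F\|$ and $\|\dot x\|$ are $O(\|(\omega,\tilde p,\tilde q)\|)$, which proves the first claim.

The linearization at an equilibrium, in the coordinates $(\theta,v)$, has the symmetric characteristic matrix
$$\lambda^2\operatorname{diag}(m_kM_k,\,0)+\lambda\operatorname{diag}(m_k,\,m_k\tau_k/v_k)+\nabla^2\Phi.$$
It is positive definite for large real $\lambda$. If $\nabla^2\Phi$ has a negative eigenvalue, it is therefore singular at some $\lambda>0$. For a $C^1$ map with nonsingular derivative, the points converging to fixed points with an eigenvalue of modulus above one form a null set, even if the fixed points are not isolated [14]. Apply this to the time-one map. ∎

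### B. A Size-Independent Network Estimate

Let $\mathcal N:=\{n\in\mathbb C:|n|=1,\ \operatorname{Re}n\le-1/2\}$, and define
$$\ell(z):=\max_{n\in\mathcal N}\operatorname{Re}\{\bar nz\}=v\,s(\theta),\qquad s(\theta):=\sin\big(\min\{|\theta|,\tfrac{2\pi}3\}-\tfrac\pi6\big),$$
for $|\theta|\le\pi$. The function $\ell$ is sublinear, and $\ell(1)=-1/2$. Where it is positive, it is the distance to the sector $|\theta|\le\pi/6$. There the maximizer is $n=e^{j\theta}(s+js')$, and $s^2+s'^2=1$. Set
$$d_k:=\big(\ell(z_k)-\tfrac\gamma4\big)_+,\qquad \chi_k:=\frac{d_k}{v_k},\qquad f_k:=\sum_lb_{kl}d_l,\qquad W:=\sum_km_kb_kd_k.$$
Call converter $k$ *bad* if $f_k\ge b_k/8$, and *good* otherwise. Let $J:=[\pi/6,\pi/3]$ modulo $2\pi$.

**Lemma 3.** Suppose that $\Gamma\ge16S$ and all $v_k\le2$. Then:

(a) $\langle f\rangle\le W/\gamma$, $\langle\mathbf 1_{\rm bad}\rangle\le8W/\Gamma$, and $\langle\chi^2\rangle\le W/\Gamma$.

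(b) $W/4\le-\langle\chi(s\tilde q+s'\tilde p)\rangle$.

(c) If $\pm\theta_k\in J$, then $\pm p_k\ge v_k(b_k/4-f_k)$. If in addition $k$ is good and $v_k\le\gamma/16$, then $\tilde q_k\ge a$.

*Proof.* (a) By the symmetry of $m_kb_{kl}$,
$$\langle f\rangle=\sum_lm_l(B_l-b_l)d_l\le W/\gamma.$$
Markov's inequality gives the second bound. If $d_k>0$, then $v_k\ge d_k+\gamma/4$. Hence $\chi_k^2\le d_k/\gamma$ and $\chi_k\le4d_k/\gamma$. This gives the third bound, and also $\langle\chi\rangle\le4W/\Gamma$.

(b) Write $\ell_k:=\ell(z_k)$, and let $n_k$ be a maximizer. By (3),
$$\operatorname{Re}\{\bar n_kI_k\}\ge b_k\big(\ell_k+\tfrac12\big)+\sum_lb_{kl}(\ell_k-\ell_l).$$
Multiply by $m_kd_k$ and sum. The coupling terms contribute $\frac12\sum_{k,l}m_kb_{kl}(d_k-d_l)(\ell_k-\ell_l)\ge0$, and $d_k\ell_k\ge0$. Therefore
$$\tfrac12W\le\langle\chi(sq+s'p)\rangle\le S\langle\chi\rangle-\langle\chi(s\tilde q+s'\tilde p)\rangle.$$
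Finally, $S\langle\chi\rangle\le4SW/\Gamma\le W/4$.

(c) By conjugation, it suffices to treat $\theta_k\in J$. Write $I_k=B_kz_k-h_k$, where $h_k:=b_k+\sum_lb_{kl}z_l$. Sublinearity gives
$$\ell(h_k)\le-b_k/2+\gamma B_k/4+f_k\le-b_k/4+f_k.$$
Both $je^{j\theta_k}$ and $-e^{j\theta_k}$ lie in $\mathcal N$. Hence
$$p_k\ge-v_k\ell(h_k),\qquad q_k\le B_kv_k^2+v_k\ell(h_k).$$
If $k$ is good and $v_k\le\gamma/16$, this yields $q_k\le-b_kv_k/16\le-\alpha_kv_k$. Thus $\tilde q_k\ge a$. ∎

**Lemma 4.** Suppose that $\Gamma\ge\max\{16S^2/a,\,128P\}$ and that $\int_0^\infty\mathcal D\,dt<\infty$ along every trajectory. Then every trajectory converges to an equilibrium, and the operating point is almost globally stable.

*Proof.* We have $b\ge\Gamma\ge16S$. At an equilibrium, all $v_k\le2$ by Proposition 1. Lemma 3(b) gives $W=0$, so all converters are good. Suppose that $\theta_k\in J$. By Lemma 3(c), either $\tilde q_k\ge a$, or $v_k>\gamma/16$ and $p_k>\Gamma/128\ge P$. Both are impossible. Thus no equilibrium has an angle in $J$.

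Along a trajectory, Barbalat's lemma gives $\omega\to0$ and $\tilde q\to0$, and then $M_k\dot\omega_k\to0$. All limit points modulo $2\pi$ are therefore equilibria. Each angle eventually avoids $J$ and so is bounded. By Lemma 2, every trajectory converges, and almost every one converges to an equilibrium with $\nabla^2\Phi\succeq0$.

At such an equilibrium, $\partial_{\theta_k}^2\Phi=m_k(B_kv_k^2-q_k)\ge0$, so
$$B_kv_k^2+\alpha_kv_k\ge a.$$
If $v_k\le2S/b_k$, the left-hand side would be at most $6S^2/\Gamma<a$. Hence $v_k>2S/b_k$ and $|I_k|\le S/v_k<b_k/2$ for all $k$. By (9), the equilibrium lies in $\mathcal P$. ∎

### C. Almost Global Stability

Along a trajectory, write $X\lessapprox Y$ if $\int_0^T(X-Y)\,dt$ is bounded above uniformly in $T$. We start the clock once all $v_k\le2$.

Let $g_k$ be bounded $2\pi$-periodic functions with mean one. Then $1-g_k$ has a periodic primitive. Since $U$ and $\omega$ are bounded along the trajectory, (4) gives
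$$\mathcal D\lessapprox\langle p^\star g(\theta)\,\omega\rangle.\tag{10}$$

**Theorem 5.** Consider (2) and (3) with $M=0$, and let (5) hold. Then every trajectory converges to an equilibrium, and the operating point is almost globally stable.

*Proof.* Here $\omega=\tilde p$. In (10), take $g_k=12\cdot\mathbf 1_J$ if $p_k^\star\ge0$, and $g_k=12\cdot\mathbf 1_{-J}$ otherwise.

*1) Bad converters:* Put $R^2:=\langle\tilde p^2+\tilde q^2\rangle$. Lemma 3(a), (b) and the Cauchy–Schwarz inequality give $W/4\le R\sqrt{W/\Gamma}$. Hence
$$W\le16R^2/\Gamma,\qquad \langle\mathbf 1_{\rm bad}\rangle\le128R^2/\Gamma^2.$$
Since $v_k\le2$ and $\bar\tau\ge1$,
$$R\,\langle\tilde p^2\rangle^{1/2}\le\frac{\sqrt{\bar\tau}}2\langle\tilde p^2\rangle+\frac{R^2}{2\sqrt{\bar\tau}}\le\sqrt{\bar\tau}\,\mathcal D.$$
The contribution of the bad converters to (10) is therefore at most
$$12P\langle\mathbf 1_{\rm bad}\rangle^{1/2}\langle\tilde p^2\rangle^{1/2}\le12\sqrt{128\,\bar\tau}\;P\,\mathcal D/\Gamma.$$

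*2) Good converters:* Suppose that $k$ is good and $p_k^\star g_k\tilde p_k>0$. By symmetry, let $p_k^\star>0$. Lemma 3(c) gives $bv_k/8\le p_k<P$. Thus $v_k<8P/b\le\gamma/16$, and so $\tilde q_k\ge a$. It follows that
$$p_k^\star g_k\tilde p_k\le12P\Big(P-\frac{bv_k}8\Big)\le\frac{24P^3}{bv_k}\le\frac{24\,\bar\tau P^3}{a^2\Gamma}\,\frac{\tilde q_k^2}{\tau_kv_k}.$$

Since $12\sqrt{128}<136$, (5) and (10) give $\mathcal D\lessapprox c\,\mathcal D$ with $c<1$. Hence $\mathcal D$ is integrable, and Lemma 4 applies. ∎

## Appendix B. Stability Results of Networks With Inertia

**Theorem 6.** There is $C_0=C_0(a,S,\underline\tau,\bar\tau)$ such that the conclusions of Theorem 5 hold for (2) and (3), with any $M\ge0$, whenever (8) holds.

*Proof.* Below, $C$ denotes constants depending only on $a,S,\underline\tau,\bar\tau$. Take $C_0\ge\max\{1,128S^2/a\}$, and put $\mu:=1+M/\sqrt\gamma$.

The active power errors no longer appear in $\mathcal D$, so we integrate by parts. Let $\psi_k(t)$ be bounded and Lipschitz. Suppose that, for some $\lambda\in(0,1]$ and almost all $t$,
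$$|\dot\psi_k|\le C\big(|\omega_k|+(\lambda v_k)^{-1/2}|\dot v_k|\big).\tag{11}$$
Since $\langle\dot v^2/v\rangle\le\mathcal D/\underline\tau$,
$$-\langle\psi(\tilde p-\omega)\rangle\lessapprox\sum_km_kM_k\omega_k\dot\psi_k\le CM\lambda^{-1/2}\mathcal D.\tag{12}$$

*1) Bound on $W$:* The function $\psi=\chi s'=(s-\gamma/(4v))_+\,s'$ is bounded and Lipschitz. Its $\theta$-derivative is at most one in modulus. Its $v$-derivative vanishes for $v<\gamma/4$ and is otherwise at most $\gamma/(4v^2)$ in modulus. Thus (11) holds with $\lambda=\gamma$. Lemma 3(a), (b) and (12) give
$$\tfrac14W\lessapprox\sqrt{2\bar\tau\,\mathcal D\,W/\Gamma}+CM\gamma^{-1/2}\mathcal D.$$
By Young's inequality,
$$W\lessapprox C\mu\,\mathcal D.\tag{13}$$

*2) Time spent in $J$:* Fix a smooth periodic $g\ge0$ with mean one and support in $J$, and put $\mathcal G:=\langle g(\theta)^2\rangle$. Let $\lambda:=\nu\gamma$, with $\nu\in(0,1/16]$ to be chosen. The function $\psi=g(\theta)^2\lambda/(\lambda+v)$ satisfies (11). Writing $p=p^\star-\omega-(\tilde p-\omega)$, we obtain
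$$\langle\psi p\rangle\lessapprox C\mathcal G+C\nu^{-1/2}\mu\,\mathcal D.\tag{14}$$
On the other hand, $\psi v\le C\lambda$, so Lemma 3(a), (c) give
$$\frac{b\lambda}4\Big\langle\frac{g^2v}{\lambda+v}\Big\rangle\le\langle\psi p\rangle+\frac{C\lambda W}\gamma.\tag{15}$$
A converter with $\theta_k\in J$ has $v_k\ge\lambda$, or is bad, or has both $v_k<\lambda$ and $\tilde q_k\ge a$. Hence
$$\mathcal G\le2\Big\langle\frac{g^2v}{\lambda+v}\Big\rangle+\frac{CW}\Gamma+C\lambda\,\mathcal D.$$
Combining this with (13)–(15) yields
$$\mathcal G\lessapprox\frac C{\nu\Gamma}\,\mathcal G+C\Big(\nu+\frac\mu{\nu^{3/2}\Gamma}\Big)\mathcal D.\tag{16}$$

*3) Closing the estimate:* By (10), $\mathcal D\lessapprox\frac12\mathcal D+\frac12S^2\mathcal G$, so $\mathcal D\lessapprox S^2\mathcal G$. Insert this in (16). Choose first $\nu$ small and then $C_0$ large, so that $\mathcal G\lessapprox\frac12\mathcal G$. Then $\mathcal G$ and $\mathcal D$ are integrable, and Lemma 4 applies. ∎

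**Corollary 6.1.** Let each converter be attached to a connected passive network through the per-unit impedance $x=2x_{\rm g}$ of Section V. Then $\gamma\ge1/2$ and $\Gamma\ge1/(8x_{\rm g})$. The operating point is almost globally stable if $1/x_{\rm g}\ge8C_0(1+\sqrt2M)$.

*Proof.* The series impedance gives $b_k\le B_k\le1/x$. Setting $z=0$ in the circuit equations gives $xb_k+\sum_lZ_{kl}m_lb_l=1$. Since $Z_{kl}\ge0$, we obtain $xb_k\ge1-x_{\rm g}/x=1/2$. The claims follow. ∎

## Appendix C. Transient Instability and Sharpness Results

### A. Necessity of the Product Condition

**Theorem 7.** Fix $a>0$, $\alpha\ge0$, $\tau>0$, and setpoints $p'\ne p''$. There are $c,C>0$ with the following property. For every $b\ge1$ and $0<\gamma\le c/b$, there is a network (3) of 13 converters, with strength $b$ and share $\gamma$, such that:

- All converters have $M_k=0$ and the data $a,\alpha,\tau$. One has setpoint $p'$, and twelve have setpoint $p''$.
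- From a nonempty open set of initial states, the first converter slips forever relative to the others, and all voltages stay below $C\sqrt{\gamma/b}$.

In the construction, twelve converters form a twisted state whose only instability is a slow drift of its center. The thirteenth keeps slipping and, on average, pulls the center back.

*Proof.* *1) Low-voltage limit:* Take $b_k=b$ and $m_kb_{kl}=\beta_{kl}/\delta^2$, where the ratings and the weights $\beta_{kl}$ are fixed below. The prescribed $\gamma$ determines $\delta$ through
$$\delta^2=\frac{\bar\beta\,\gamma}{b(1-\gamma)},\qquad \bar\beta:=\max_k\sum_l\beta_{kl}/m_k.$$
Thus $\delta\le b\delta=O(\sqrt c)$. Put $z_k=\delta\sqrt a\,w_k$ and $r_k:=|w_k|$, and rescale time by $a$. Uniformly on compact sets,
$$m_k\dot\theta_k=m_kp_k^\star/a-\partial_{\theta_k}\hat U+O(b\delta),\qquad \tau\sqrt a\,\delta\,m_k\dot r_k=-r_k\partial_{r_k}\hat U+O(b\delta),\tag{17}$$
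where
$$\hat U:=\tfrac12\sum_{k<l}\beta_{kl}|w_k-w_l|^2-\sum_km_k\ln r_k.$$
This function is strictly convex in $r$ and invariant under a common rotation.

The *reduced system* is the angle equation of (17), without the error term and with $r$ at the minimizer $r^\circ(\theta)$ of $\hat U$. Only angle differences matter. We may therefore replace the setpoints $p_k^\star/a$ by $p:=(p'-p'')/a\ne0$ for converter $0$ and by zero for the others. Steps 2–5 produce an exponentially stable periodic orbit of the reduced system, modulo rotation.

*2) The network:* We choose $\kappa>0$ small, then $L$ large, and then $\rho>0$ small. Put $\epsilon:=L^{-3}$. The network consists of:

- six outer converters of rating $m_{\rm o}:=3-2\epsilon$, joined in a ring with weights $1$;
- six inner converters of rating $L\epsilon^2$, each joined to its own outer converter with weight $2$ and to a passive hub with weight $\beta:=L+2(1-\epsilon)/\epsilon$;
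- converter $0$, of rating $3\kappa L\rho^2$, joined to the hub with weight $3\kappa L$.

Kron reduction of the hub amounts to minimizing $\hat U$ over the hub voltage.

Let $u_k:=e^{j\pi k/3}$. With $w_0$ held at zero, the outer voltages $u_k$, the inner voltages $\epsilon u_k$, and the hub voltage $0$ form a critical point. Indeed, the outer and inner currents are $m_{\rm o}u_k$ and $L\epsilon u_k$.

Now write the outer, inner, and hub voltages as $u_k+\rho X_k$, $\epsilon u_k+\rho Y_k$, and $\rho\Xi$, and put $w_0=\rho\zeta$. Then
$$\hat U=\text{const}+\rho^2\big(\tfrac12\mathcal Q-3\kappa L\ln|\zeta|\big)+O(\rho^3),$$
where
$$\begin{aligned}\mathcal Q={}&3\kappa L|\zeta-\Xi|^2+\sum_{k=1}^6\Big[|X_k-X_{k+1}|^2+2|X_k-Y_k|^2+\beta|Y_k-\Xi|^2\\&+m_{\rm o}\operatorname{Re}\{(\bar u_kX_k)^2\}+L\operatorname{Re}\{(\bar u_kY_k)^2\}\Big].\end{aligned}$$
The real and imaginary parts of $\bar u_kX_k$ and $\bar u_kY_k$ are the radial and tangential displacements.

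The function $\rho^{-2}(\hat U-\text{const})$ extends smoothly to $\rho=0$, and its Hessian in the radial and hub variables is positive definite. Its minimizer over these variables is therefore smooth in $\rho$.

Measure all angles relative to the rating-weighted mean angle deviation of the twelve converters. By rotation invariance, this mean moves at a speed proportional to $\partial_{\theta_0}\hat U=O(\rho^2)$. The reduced system in the scaled variables thus has a smooth limit as $\rho\to0$. In this limit, the tangential displacements follow the gradient flow of $\mathcal Q/2$, with damping $m_{\rm o}$ at the outer converters and $L$ at the inner ones.

*3) Harmonics that decouple from the hub:* Expand the radial and tangential displacements in the harmonics $n=0,1,2,3$ of the index $k$. The form $\mathcal Q$ splits accordingly, and only $n=1$ couples to $\Xi$.

For $n=0$, the radial and tangential parts decouple. With outer and inner tangential displacements $t_{\rm o}$ and $t_{\rm i}$, the tangential part is $(12/\epsilon)(t_{\rm i}-\epsilon t_{\rm o})^2$. Its kernel is the common rotation, which has been removed.

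For $n=2$ and $n=3$, the outer blocks tend, as $L\to\infty$, to positive multiples of
$$\begin{bmatrix}15/2&3/2\\3/2&3/2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}8&0\\0&2\end{bmatrix}.$$
The inner blocks are at least $\beta-L\to\infty$, and the cross terms stay bounded. Hence the harmonics $n=0,2,3$ all decay exponentially for large $L$.

*4) The first harmonic:* Write $X_k=X'+\overline{X''}u_k^2$ and $Y_k=Y'+\overline{Y''}u_k^2$. Then
$$\begin{aligned}\mathcal Q/6={}&3|X''|^2+2|X'-Y'|^2+2|X''-Y''|^2+2m_{\rm o}\operatorname{Re}\{X'\overline{X''}\}\\&+\beta\big(|Y'-\Xi|^2+|Y''|^2\big)+2L\operatorname{Re}\{Y'\overline{Y''}\}+\tfrac12\kappa L|\zeta-\Xi|^2.\end{aligned}$$
The tangential displacements are $\operatorname{Im}\{X\bar u_k\}$ and $\operatorname{Im}\{Y\bar u_k\}$, where $X:=X'-X''$ and $Y:=Y'-Y''$.

Minimize over $X''$, $Y''$, and $\Xi-Y'$, at fixed $X,Y,\zeta$. The last two variables have stiffness $\beta+O(L)\sim2L^3$ and couplings $O(L)$, so they contribute $O(1/L)$. The minimum of $\mathcal Q/6$ is the Hermitian form
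$$\mathcal H=\tfrac12\kappa L|\zeta-Y|^2+2|X-Y|^2-\tfrac1{13}|5X-2Y|^2+O(1/L).$$
The dynamics are $m_{\rm o}\dot X=-2\partial_{\bar X}\mathcal H$ and $L\dot Y=-2\partial_{\bar Y}\mathcal H$. The per-unit potential of converter $0$ is $\mathcal H/(\kappa L)-\ln|\zeta|$.

These equations are equivariant under a common rotation of $X,Y,\zeta$. They therefore close in $x:=Xe^{-j\theta_0}$ and $y:=Ye^{-j\theta_0}$. With $R:=|\zeta|$, they converge smoothly, as $L\to\infty$, to
$$\begin{gathered}R(R-\operatorname{Re}y)=1,\qquad \dot\theta_0=p+R\operatorname{Im}y,\\ \dot y=\kappa(R-y)-j\dot\theta_0\,y,\qquad \dot x=\tfrac2{39}(16y-x)-j\dot\theta_0\,x.\end{gathered}\tag{18}$$

*5) A stable slipping orbit:* At $\kappa=0$, the planar $y$-equation has the equilibrium $y=0$, with eigenvalues $\pm jp$. By the implicit function theorem, it continues to $y=-j\kappa/p+O(\kappa^2)$. There, $R':=dR/d(\operatorname{Re}y)=1/2+O(\kappa^2)$. The Jacobian has determinant $p^2+O(\kappa)$ and trace
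$$\kappa(R'-2)+R'(\operatorname{Im}y)^2-R\operatorname{Re}y=-\tfrac32\kappa+O(\kappa^2).$$
Fix $\kappa$ so small that this equilibrium is exponentially stable and $|\dot\theta_0-p|<|p|/4$. The $x$-equation is a stable linear system driven by $y$, so (18) has an exponentially stable equilibrium in $(x,y)$.

This equilibrium persists for large $L$. Together with Step 3, it gives an exponentially stable periodic orbit at $\rho=0$, which persists for small $\rho>0$. We now fix $L$ and $\rho$.

*6) Return to the original system:* Let $V$ be a smooth local Lyapunov function of this orbit, depending on the angle differences. Put $\Delta:=\hat U(r,\theta)-\hat U(r^\circ(\theta),\theta)$, and consider the compact set
$$\mathcal T:=\{V\le c_1,\ \Delta\le c_2\}.$$
Choose $c_1$ and then $c_2$ small. Without the error terms in (17), we then have $\dot V<0$ on the face $V=c_1$. Moreover, converter $0$ slips at a rate above $|p|/2$ throughout $\mathcal T$. Both properties persist for small $b\delta$.

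On the face $\Delta=c_2$, strict convexity keeps $\partial_r\hat U$ away from zero. Hence, for some $c_3>0$,
$$\dot\Delta\le\delta^{-1}\big(-c_3+O(b\delta)\big)+O(1)<0$$
once $c$ is small. Thus $\mathcal T$ is forward invariant. It has nonempty interior, and $v_k=O(\delta)=O(\sqrt{\gamma/b})$ on it. ∎

### B. The Single-Converter Limit

Single droop converters have been studied by phase portraits, e.g., in [15]. The following result is analytical and includes the voltage dynamics.

**Proposition 8.** Let $N=1$ and $M=0$. If (7) holds, there is an almost globally stable equilibrium for every $\tau>0$. If $|p^\star|>bv_0$, an open set of trajectories slips forever for all sufficiently large $\tau$.

*Proof.* By symmetry, let $p:=p^\star\ge0$. With $G(v):=a-\alpha v-bv^2$, the system is
$$\dot\theta=p-bv\sin\theta,\qquad \tau\dot v=G(v)+bv\cos\theta.$$
Direct differentiation shows that
$$H:=\frac b\tau e^{\tau v}\sin\theta-p\int_1^v\frac{e^{\tau u}}u\,du\quad\text{satisfies}\quad\dot H=-\frac{e^{\tau v}G(v)}{\tau v}\,\dot\theta.\tag{19}$$

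*1) Equilibria:* Let $p<bv_0$. Equilibria correspond to the roots of $F(v):=(G^2+p^2)/v^2=b^2$. We have $v^3F'/2=-G\,(a+bv^2)-p^2$, so $F$ first decreases and then increases. Since $F(v_0)<b^2$ and $F\to\infty$ at both ends, there is exactly one root on each side of $v_0$.

At an equilibrium, $\partial_\theta^2\Phi=-m_1G$ and $\det\nabla^2\Phi=m_1^2vF'/2$. The upper root is thus a nondegenerate minimum, and the lower root has a negative Hessian direction. By Lemma 2, it remains to show that $\theta$ is bounded.

*2) No persistent slipping:* For $p=0$, the lines $\theta\in\pi\mathbb Z$ are invariant. For $p>0$, they can only be crossed upward. Suppose that $\theta\to\infty$, and start at such a crossing.

We first show that $\dot\theta$ stays positive. At a first zero of $\dot\theta$, we have $\sin\theta>0$ and $\ddot\theta=-b\dot v\sin\theta\le0$, so $\dot v\ge0$. The pair $(\dot v,-\dot\theta)$ solves a linear system with off-diagonal coefficients $bv\sin\theta/\tau$ and $b\sin\theta$. It therefore stays nonnegative while $\sin\theta>0$, and $\dot\theta\le0$ in turn keeps $\sin\theta\ge p/(bv)>0$. Thus $\theta$ would never increase again, a contradiction.

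Consequently, $v<p/b<v_0$ at every passage through $\theta=\pi/2$. While $\cos\theta\le0$, we have $\tau\dot v\le G(v)$, so $v$ stays below $v_0$. While $\cos\theta\ge0$, we have $\tau\dot v\ge G(v)$. Then $v$ must stay below $p/b$, since it could not otherwise be below $p/b$ at the next passage. By (19), $H$ decreases by at least a fixed positive amount on each turn. This contradicts Proposition 1.

*3) Sharpness:* Let $p>bv_0$, and choose $v_1\in(v_0,p/b)$. The level curve of $H$ through $(v,\theta)=(v_1,0)$ has slope
$$\frac{dv}{d\theta}=\frac{bv\cos\theta}{\tau(p-bv\sin\theta)}.$$
For large $\tau$, it stays in $v_0<v<p/b$ for a full turn. It closes because $\partial_vH<0$ there. On this curve, $\dot H>0$ by (19), so trajectories cross it toward lower voltage. The region below it is forward invariant, and $\dot\theta$ has a positive lower bound in that region. ∎
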